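\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Sharp Rates for Zeroth-Order Nonconvex Nonsmooth Optimization\\ with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many noisy function values are needed to find a $(\delta,\epsilon)$-Goldstein stationary point in $\R^d$ when the Lipschitz constant of a sample has only a bounded $p$-th moment, $p\in(1,2]$.
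Liu and Luo obtained the bound $\cO(d^{\frac{p}{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ and asked whether its dependence on $d$ is optimal.
We give a single-pass method that evaluates each sample at most $m\ge2$ times and makes
$\cO(d\delta^{-1}\epsilon^{-3}+(1+d/m)\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ queries.
Thus two evaluations per sample give linear dependence on $d$, and $d$ evaluations remove the dimension from the heavy-tailed term.
We prove a matching lower bound for randomized single-pass algorithms and every $m$, provided $d$ is at least logarithmic and $1/\delta$ is at most polynomial in $1/\epsilon$.
A second method passes this barrier by storing samples and makes $\tilde\cO(d\delta^{-1}\epsilon^{-3}+d\epsilon^{-\frac{p}{p-1}})$ queries.
For $p\ge3/2$ this equals the bounded-variance rate and is optimal among all algorithms, up to logarithmic factors.
\end{abstract}

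\section{Introduction}

We study the stochastic problem
\begin{equation}\label{obj}
\min_{x\in\R^d} f(x)=\E_{\xi\sim\mathcal P}[F(x;\xi)],
\end{equation}
in which each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz and need not be convex or differentiable. The algorithm sees only values of $F$, and its goal is a $(\delta,\epsilon)$-Goldstein stationary point of $f$.

When $L(\xi)$ has a bounded second moment, $\cO(d\delta^{-1}\epsilon^{-3})$ values suffice \cite{KS24}, and this rate was recently shown to be optimal \cite{XY26}. Heavy-tailed noise is modelled by the weaker condition
\[
\E[L(\xi)^p]\le L^p\qquad\text{for some }p\in(1,2].
\]
The best published bound we know under this condition is $\cO(d^{\frac{p}{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$, attained by the ZOCOON method of Liu and Luo \cite{LL26}. The power of $d$ tends to infinity as $p\to1$, and they left its optimality open. Kornilov et al.\ \cite{Kor23} asked the same question for convex problems.

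That power arises from treating the two-point gradient estimator as an arbitrary heavy-tailed vector of size $\sqrt d\,L$. However, the factor $\sqrt d$ comes from the random direction, which is light-tailed, while the heavy tail comes from $\xi$. We handle the two separately and obtain three results.

First, we propose the \underline{z}eroth-\underline{o}rder \underline{a}daptive \underline{r}eplication (ZOAR) method, which spends more directions on a sample when its first finite difference is large. With at most $m$ evaluations per sample, its complexity is
\begin{equation}\label{rate}
\cO\Big(d\delta^{-1}\epsilon^{-3}+\Big(1+\frac dm\Big)\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}}\Big).
\end{equation}
For $m=2$ it uses the same oracle as ZOCOON and improves the rate for every $p<2$.

Second, we show that (\ref{rate}) is optimal for every $m$ among algorithms that never return to an old sample. For $m\le d$ it is optimal without that restriction.

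Third, we propose the \underline{z}eroth-\underline{o}rder \underline{m}arked \underline{p}ools (ZOMP) method, which remembers the samples that produced large differences and revisits them. Its complexity is $\tilde\cO(d\delta^{-1}\epsilon^{-3}+d\epsilon^{-\frac p{p-1}})$, so for $p\ge3/2$ heavy tails cost only logarithmic factors. At $p=3/2$, for example, the rate $d^{3/2}\delta^{-1}\epsilon^{-4}$ of \cite{LL26} becomes $d\delta^{-1}\epsilon^{-3}$. Table~\ref{tbl} collects the bounds.

\begin{table}[t]
\caption{Number of function values needed for a $(\delta,\epsilon)$-Goldstein stationary point, with $L$ and the initial gap fixed. Here $m$ limits the number of evaluations of one sample. The lower bounds hold in the parameter range of Theorem~\ref{thm:lower}.}
\label{tbl}
\begin{center}\small
\begin{tabular}{ccccc}
\toprule
Methods & Complexity & $m$ & $p$ & References\\
\midrule
ZOO2N & $\cO(d\delta^{-1}\epsilon^{-3})$ & $2$ & $2$ & \cite{KS24}\\\addlinespace
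ZOCOON & $\cO(d^{\frac p{2(p-1)}}\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ & $2$ & $(1,2]$ & \cite{LL26}\\\addlinespace
ZOAR & $\cO(d\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ & $2$ & $(1,2]$ & Theorem~\ref{thm:zoar}\\\addlinespace
ZOAR & $\cO(d\delta^{-1}\epsilon^{-3}+\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ & $\ge d$ & $(1,2]$ & Theorem~\ref{thm:zoar}\\\addlinespace
ZOMP & $\tilde\cO(d\delta^{-1}\epsilon^{-3}+d\epsilon^{-\frac p{p-1}})$ & $\infty$ & $(1,2]$ & Theorem~\ref{thm:zomp}\\
\midrule
Any single-pass method & $\Omega(d\delta^{-1}\epsilon^{-3}+(1+\frac dm)\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$ & any & $(1,2]$ & Theorem~\ref{thm:lower}\\\addlinespace
Any method & $\Omega(d\delta^{-1}\epsilon^{-3}+\epsilon^{-\frac p{p-1}})$ & $\infty$ & $(1,2]$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the assumptions and the oracle. Section~\ref{sec:method} presents the two methods and their guarantees. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conclusion} describes what remains open. The appendix contains the deferred proofs.

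\section{Related Work}\label{sec:related}

Zhang et al.\ \cite{Zha20} began the finite-time study of stationarity based on the subdifferential of Goldstein \cite{Gol77}. Cutkosky, Mehta and Orabona \cite{CMO23} reached the optimal stochastic first-order rate $\cO(\delta^{-1}\epsilon^{-3})$ with their online-to-nonconvex conversion. Both of our methods use that conversion as their outer loop.

For function values with bounded variance, the rate $\cO(d^{3/2}\delta^{-1}\epsilon^{-4})$ of Lin, Zheng and Jordan \cite{LZJ22} was improved to $\cO(d^{3/2}\delta^{-1}\epsilon^{-3})$ by Chen, Xu and Luo \cite{CXL23}. Kornowski and Shamir \cite{KS24} then obtained $\cO(d\delta^{-1}\epsilon^{-3})$, using the concentration analysis of the two-point estimator in \cite{Sha17}. Two recent papers prove $\Omega(d\delta^{-1}\epsilon^{-3})$ for $p=2$ under arbitrary sample reuse. Zhang et al.\ \cite{Zha26} need only logarithmic dimension, but restrict the queries and the gap condition to a ball. Xia and Yuan \cite{XY26} treat all of $\R^d$, in dimension polynomial in $1/\epsilon$, and enlarge the range of the gap by a recursion of fixed depth.

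For heavy-tailed noise, Liu, Wang and Zhang \cite{LWZ24} obtained the first-order rate $\tilde\cO(\delta^{-1}\epsilon^{-\frac{2p-1}{p-1}})$, and Liu \cite{Liu25} proved a corresponding first-order lower bound. With function values, the factor $d^{\frac p{2(p-1)}}$ appears for convex problems \cite{Kor23}, for our problem \cite{LL26}, and for smooth nonconvex problems under different noise assumptions \cite{ElB26}. All three works clip their estimators. Kornilov et al.\ \cite{Kor23} note that for smooth convex problems this factor is not optimal if each sample is evaluated at $d+1$ points. Doing so for every sample multiplies the whole first-order rate by $d$. ZOAR attains such a product with two points, and does better with more.

Sampling the terms of a finite sum in proportion to their Lipschitz constants is a standard idea \cite{ZZ15}, and the sampling weights can be learned from bandit feedback \cite{BKL18}. Our estimators follow this principle in a setting where $L(\xi)$ is unobserved and has possibly infinite variance, and where the guarantee must hold for the population objective.

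\section{Preliminaries}\label{sec:prelim}

We use two of the three assumptions of \cite{LL26}. Their condition that $f$ be well-behaved is not needed.

\begin{assumption}\label{asm:lip}
The function $F$ is jointly measurable, $f$ is finite, and $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz, where $\E[L(\xi)^p]\le L^p$ for some $p\in(1,2]$.
\end{assumption}

\begin{assumption}\label{asm:gap}
The initial point satisfies $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$.
\end{assumption}

By Jensen's inequality $f$ is $L$-Lipschitz. We write $\Ball(x,r)$ for the closed Euclidean ball and $\partial f$ for the Clarke subdifferential \cite{Cla90}.

\begin{definition}[\cite{Gol77,Zha20}]
Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\Ball(x,\delta)}\partial f(y)$ and $\norm{\nabla f(x)}_\delta=\dist(0,\partial_\delta f(x))$. We call $x$ a $(\delta,\epsilon)$-Goldstein stationary point if $\norm{\nabla f(x)}_\delta\le\epsilon$.
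\end{definition}

\begin{definition}
The oracle holds independent samples $\xi^1,\xi^2,\ldots$ from $\mathcal P$. One \emph{query} is a pair $(x,i)$, and its answer is $F(x;\xi^i)$. An algorithm is \emph{$m$-point} if it queries each sample at most $m$ times, where $m=\infty$ is allowed. It is \emph{single-pass} if the queries to each sample are consecutive.
\end{definition}

ZOCOON is a single-pass two-point algorithm. All of our bounds count every query, including repeated queries to one sample. Throughout the paper,
\begin{equation}\label{params}
q=\frac p{p-1},\quad \kappa=\frac L\epsilon,\quad K=\Big\lceil\frac{8\Delta}{\delta\epsilon}\Big\rceil,\quad r=\min\Big\{\frac\delta2,\frac\Delta L\Big\},\quad \tau=L(16\kappa)^{\frac1{p-1}}.
\end{equation}
We assume $\kappa\ge1$, since otherwise every point is stationary. Unless stated otherwise, $c$, $C$ and the constants in $\cO(\cdot)$ are positive and depend only on $p$. For $y\in\R$ we write $\clip(y,t)=\max\{-t,\min\{y,t\}\}$.

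Let $f_r(x)=\E f(x+ru)$ with $u$ uniform in the unit ball. A \emph{direction} $w$ is always uniform on the unit sphere. Two queries give the scalar
\[
Y(x,w,\xi)=\frac{\sqrt d}{2r}\big(F(x+rw;\xi)-F(x-rw;\xi)\big).
\]

\begin{lemma}[\cite{FKM05,LZJ22}]\label{lem:smooth}
The function $f_r$ is continuously differentiable, $|f_r-f|\le rL$, and
\[
\nabla f_r(x)=\E\big[\sqrt d\,Y(x,w,\xi)\,w\big]\in\partial_rf(x).
\]
In particular, $\nabla f_r$ is $(dL/r)$-Lipschitz.
\end{lemma}

\section{Methodology}\label{sec:method}

We first describe the methods and state their guarantees, in expectation and with high probability. We then analyze them and draw consequences for smooth and for convex objectives.

\subsection{The Algorithms and Main Results}

Both methods run Algorithm~\ref{alg:o2n}, and they differ in the gradient estimator.

\begin{algorithm}[t]
\caption{Online-to-Nonconvex Conversion \cite{CMO23}}\label{alg:o2n}
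\textbf{Input}: $x_0$, number of rounds $K$, round length $T$, scale $G$, and an estimator
\begin{algorithmic}[1]
\STATE Set $M=KT$, $D=\delta/(2T)$, $\eta=2D/(G\sqrt T)$ and $z_1=0$.
\FOR{$n=1,\ldots,M$}
\STATE Draw $s_n$ uniformly from $[0,1]$. Set $x_n=x_{n-1}+z_n$ and $y_n=x_{n-1}+s_nz_n$.
\STATE Call the estimator at $y_n$ to get $g_n$. Set $z_{n+1}=\Pi_{\Ball(0,D)}(z_n-\eta g_n)$.
\ENDFOR
\STATE Draw $k$ uniformly from $\{1,\ldots,K\}$, and let $I_k=\{(k-1)T+1,\ldots,kT\}$.
\STATE \textbf{Return:} $x_{\rm out}=\frac1T\sum_{n\in I_k}y_n$.
\end{algorithmic}
\end{algorithm}

ZOAR uses Algorithm~\ref{alg:zoar}. It assigns a level to each finite difference by
\[
\ell_*=\big\lfloor\log_2\min\{d,m/2\}\big\rfloor,\qquad
\lev(y)=\min\big\{\ell_*,\ \min\{\ell\in\mathbb Z_{\ge0}:|y|\le2^\ell L\}\big\}.
\]
The level of the first difference decides how many directions are drawn. Averaging over all of them would create a bias, so we average only over those that fall in the same level as the first. For $m=2$ this is the clipped two-point estimator of \cite{LL26} with threshold $\sqrt d\,\tau$, and the gain comes from the analysis and the choice of parameters.

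\begin{algorithm}[t]
\caption{Adaptive Replication Estimator at $x$}\label{alg:zoar}
\begin{algorithmic}[1]
\STATE Draw a new sample $\xi$ and a direction $w_1$. Set $Y_1=Y(x,w_1,\xi)$ and $\ell=\lev(Y_1)$.
\STATE For $j=2,\ldots,2^\ell$, draw a new direction $w_j$ and set $Y_j=Y(x,w_j,\xi)$.
\STATE Set $S=\{j\le2^\ell:\lev(Y_j)=\ell\}$.
\STATE \textbf{Return:} $g=\frac{\sqrt d}{|S|}\sum_{j\in S}\clip(Y_j,\tau)\,w_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:zoar}
Let Assumptions~\ref{asm:lip} and~\ref{asm:gap} hold, and let $2\le m\le\infty$. Run Algorithm~\ref{alg:o2n} with Algorithm~\ref{alg:zoar}, the parameters (\ref{params}), and
\[
G^2=C_*dL^2+32(1+d/m)\tau^{2-p}L^p,\qquad T=\lceil144G^2/\epsilon^2\rceil,
\]
where $C_*$ is the constant of Lemma~\ref{lem:zoar}. This is a single-pass $m$-point algorithm with $\E\norm{\nabla f(x_{\rm out})}_\delta\le\epsilon$. Its expected number of queries is
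\[
\cO\bigg(\Big(1+\frac\Delta{\delta\epsilon}\Big)\bigg[\frac{dL^2}{\epsilon^2}+\Big(1+\frac dm\Big)\Big(\frac L\epsilon\Big)^{\frac p{p-1}}\bigg]\bigg).
\]
\end{theorem}

The term $K\kappa^q$ is the cost of waiting in every round for the rare samples with large $L(\xi)$. ZOMP avoids the repeated wait by keeping such samples. Let $\bar\ell=\lceil\log_2(\tau/L)\rceil$, and split a finite difference into layers by
\[
\tau_\ell=2^\ell L,\qquad \psi_\ell(y)=\clip(y,\tau_{\ell+1})-\clip(y,\tau_\ell)\quad(0\le\ell<\bar\ell).
\]
In Algorithm~\ref{alg:zomp}, layer $\ell$ has its own fixed pool of samples. A member is marked once it has produced a difference larger than $\tau_\ell$, and the layer is estimated from the marked members alone.

\begin{algorithm}[t]
\caption{Marked Pools Estimator at $y$}\label{alg:zomp}
\textbf{Kept between calls}: for each $\ell<\bar\ell$, independent samples $\xi_{\ell,1},\ldots,\xi_{\ell,N_\ell}$ and a set $S_\ell$, initially empty
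\begin{algorithmic}[1]
\STATE Round $y$ to a nearest point $x$ of $x_0+\gamma\mathbb Z^d$, where $\gamma=r/(32\kappa d^{3/2})$.
\STATE Draw a new sample $\xi$ and a direction $w$. Set $g=\sqrt d\,\clip(Y(x,w,\xi),L)\,w$.
\FOR{$\ell=0,\ldots,\bar\ell-1$}
\STATE If $S_\ell\ne\emptyset$, draw a uniform $i\in S_\ell$ and a new direction $w$, and add $\frac{|S_\ell|}{N_\ell}\sqrt d\,\psi_\ell(Y(x,w,\xi_{\ell,i}))\,w$ to $g$.
\STATE (Probe) Draw a uniform $i'\in\{1,\ldots,N_\ell\}$ and a new direction $w'$. If $|Y(x,w',\xi_{\ell,i'})|>\tau_\ell$, put $i'$ in $S_\ell$.
\ENDFOR
\STATE \textbf{Return:} $g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:zomp}
Let Assumptions~\ref{asm:lip} and~\ref{asm:gap} hold with $\Delta\ge\delta L$. Let $\Gamma=C_0\log(dK)$, where $C_0$ is a large enough constant depending only on $p$. Run Algorithm~\ref{alg:o2n} with Algorithm~\ref{alg:zomp}, the parameters (\ref{params}), and
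\[
N_\ell=\big\lceil\Gamma^3d\kappa^22^{(2-p)\ell}\big\rceil,\qquad G=\Gamma^2\sqrt d\,L,\qquad T=\big\lceil\Gamma^6d(\kappa^2+\kappa^q/K)\big\rceil.
\]
Then $\E\norm{\nabla f(x_{\rm out})}_\delta\le\epsilon$, and the number of queries is
\[
\cO\bigg(\bigg[\frac{dL^2\Delta}{\delta\epsilon^3}+d\Big(\frac L\epsilon\Big)^{\frac p{p-1}}\bigg]\log^7(dK)\bigg).
\]
For $p\ge3/2$ the first term dominates.
\end{theorem}

The condition $\Delta\ge\delta L$ is met by replacing $\Delta$ with $\Delta+\delta L$, the quantity that appears in the bound of \cite{LL26}. Both theorems have high-probability versions with a deterministic query budget.

\begin{theorem}\label{thm:hp}
Let $\beta\in(0,1/2]$, and let $\mathsf Q$ be the query bound of Theorem~\ref{thm:zoar} or of Theorem~\ref{thm:zomp}, with $m=\infty$ in the latter case. Under the hypotheses of that theorem, there is an algorithm that always makes at most
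\[
\cO\Big(\mathsf Q\log(1/\beta)+\big(d\kappa^2+(1+d/m)\kappa^q\big)\log^2(1/\beta)\Big)
\]
queries and returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $1-\beta$. In the first case it is single-pass and $m$-point.
\end{theorem}

\subsection{Convergence Analysis}

We prove Theorem~\ref{thm:zoar} here. The first lemma collects what we need about the random direction. Its part (c) removes the factor $\sqrt d$ from the clipping bias.

\begin{lemma}\label{lem:sphere}
Fix $x$ and $\xi$, and write $\Lambda=L(\xi)$ and $Y=Y(x,w,\xi)$. Let $X$ be any square-integrable real random variable, possibly dependent on $w$. For $t\ge0$ and $\Gamma\ge1$:
\begin{enumerate}
\item[(a)] $\Pb_w(|Y|>t)\le2\exp(-ct^2/\Lambda^2)$;
\item[(b)] $\E_w(|Y|-t)_+^2\le2\Lambda^2\,\Pb_w(|Y|>t)$, and in particular $\E_wY^2\le2\Lambda^2$;
\item[(c)] $\norm{\E[\sqrt d\,Xw]}^2\le\E X^2$;
\item[(d)] if $|X|\le t$, then $\norm{\E[\sqrt d\,Xw]}\le t\big(\sqrt\Gamma\,\Pb(X\ne0)+2e^{-c\Gamma}\big)$.
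\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:support}. We next bound the cost, bias and second moment of the estimator.

\begin{lemma}\label{lem:zoar}
For any threshold $\tau>0$, Algorithm~\ref{alg:zoar} makes at most $m$ queries, and at most $8$ in expectation. Its output has mean $\E g=\E[\sqrt d\,\clip(Y,\tau)w]$. Moreover, for a constant $C_*$ depending only on $p$,
\begin{align}
\big\|\E[\sqrt d\,\clip(Y,\tau)w]-\nabla f_r(x)\big\|&\le2L^p\tau^{1-p},\label{bias}\\
\E\norm g^2&\le C_*dL^2+32(1+d/m)\tau^{2-p}L^p.\label{second}
\end{align}
\end{lemma}

\begin{proof}
The number of queries is $2^{\ell+1}\le m$. Since $2^\ell\le1+2|Y_1|/L$ and $\E|Y_1|\le\sqrt2L$, its mean is below $8$.

Fix $\xi$, and put $\Lambda=L(\xi)$, $X=\clip(Y,\tau)$ and $\pi_\ell=\Pb_w(\lev(Y)=\ell)$. For the levels with $\pi_\ell>0$ let
\[
\mu_\ell=\E_w[\sqrt d\,Xw\mid\lev(Y)=\ell],\qquad \nu_\ell=\E_w[X^2\mid\lev(Y)=\ell].
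\]
Given $\ell$ and $S$, the directions $w_j$ with $j\in S$ are independent and have the law of $w$ conditioned on $\lev(Y)=\ell$. Hence $\E[g\mid\xi]=\sum_\ell\pi_\ell\mu_\ell=\E_w[\sqrt d\,Xw]$.

We have $|Y-X|=(|Y|-\tau)_+$. Lemma~\ref{lem:sphere}(c), Lemma~\ref{lem:sphere}(b) and Chebyshev's inequality give
\[
\norm{\E_w[\sqrt d\,(Y-X)w]}\le\sqrt2\Lambda\,\Pb_w(|Y|>\tau)^{1/2}\le\sqrt2\Lambda\min\{1,\sqrt2\Lambda/\tau\}\le2\Lambda^p\tau^{1-p}.
\]
Averaging over $\xi$ proves (\ref{bias}).

The same conditioning shows that
\[
\E[\norm g^2\mid\xi]\le\sum_\ell\pi_\ell\Big(\norm{\mu_\ell}^2+d\nu_\ell\,\E\big[|S|^{-1}\mid\xi,\ell\big]\Big).
\]
Given $\ell$, the variable $|S|-1$ is binomial with parameters $2^\ell-1$ and $\pi_\ell$, so
\[
\pi_\ell\,\E\big[|S|^{-1}\mid\xi,\ell\big]=2^{-\ell}\big(1-(1-\pi_\ell)^{2^\ell}\big)\le\min\{\pi_\ell,2^{-\ell}\}.
\]
Jensen's inequality gives $\pi_\ell\norm{\mu_\ell}^2\le d\nu_\ell\pi_\ell$. Lemma~\ref{lem:sphere}(c), applied to $X\mathbf 1\{\lev(Y)=\ell\}$, gives $\pi_\ell\norm{\mu_\ell}^2\le\nu_\ell\le d\nu_\ell2^{-\ell}$, because $2^\ell\le d$. Therefore
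\begin{equation}\label{strata}
\E[\norm g^2\mid\xi]\le2d\sum_{\ell\le\ell_*}\nu_\ell\min\{\pi_\ell,2^{-\ell}\}.
\end{equation}

For $\ell<\ell_*$ we have $\nu_\ell\le4^\ell L^2$. If $\ell_*\ge1$, the top level is the event $|Y|>t$ with $t=2^{\ell_*-1}L$, and Lemma~\ref{lem:sphere}(b) gives $\nu_{\ell_*}\le2t^2+4\Lambda^2$. If $\ell_*=0$, then $\nu_{\ell_*}\le2\Lambda^2$. In both cases $\nu_{\ell_*}\le\tau^2$ as well, so
\[
\nu_{\ell_*}\le4^{\ell_*}L^2+4\min\{\Lambda,\tau\}^2\le4^{\ell_*}L^2+4\Lambda^p\tau^{2-p}.
\]
Since $d2^{-\ell_*}\le4(1+d/m)$, the last term contributes at most $32(1+d/m)\tau^{2-p}L^p$ to the mean of (\ref{strata}).

For the other terms let $\theta=(p-1)/2$. Lemma~\ref{lem:sphere}(a) shows that for $\ell\ge1$,
\[
4^\ell\min\{\pi_\ell,2^{-\ell}\}\le2^{(1+\theta)\ell}\pi_\ell^\theta\le C\,2^{(1+\theta)\ell}\Big(\frac\Lambda{2^\ell L}\Big)^p=C\,2^{-\theta\ell}\Big(\frac\Lambda L\Big)^p.
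\]
This is summable in $\ell$, and $\E\Lambda^p\le L^p$. Adding the level $\ell=0$ proves (\ref{second}).
\end{proof}

The last ingredient is the analysis of \cite{CMO23} with a bias term added. Its hypotheses only have to hold on average over the run, which matters for ZOMP. The proof is in Appendix~\ref{app:expect}.

\begin{lemma}\label{lem:o2n}
In Algorithm~\ref{alg:o2n}, let $\mathcal F_n$ be generated by everything drawn before the $n$-th call to the estimator, including any pools. Let $b_n=\E[g_n\mid\mathcal F_n]-\nabla f_r(y_n)$, and suppose
\[
\frac1M\sum_{n=1}^M\E\norm{b_n}\le b,\qquad\frac1M\sum_{n=1}^M\E\norm{g_n}^2\le G^2.
\]
Then $\bar\nabla=\frac1T\sum_{n\in I_k}\nabla f_r(y_n)$ belongs to $\partial_\delta f(x_{\rm out})$, and
\[
\E\norm{\bar\nabla}\le\frac{4\Delta}{\delta K}+2b+\frac{3G}{\sqrt T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zoar}]
By Lemma~\ref{lem:zoar}, the hypotheses of Lemma~\ref{lem:o2n} hold with $b=2L^p\tau^{1-p}=\epsilon/8$. Hence $\E\norm{\nabla f(x_{\rm out})}_\delta\le\E\norm{\bar\nabla}\le\epsilon/2+\epsilon/4+\epsilon/4$. The expected number of queries is at most $8KT$. Finally, $\tau^{2-p}L^p/\epsilon^2=\cO(\kappa^q)$, so $T=\cO(d\kappa^2+(1+d/m)\kappa^q)$.
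\end{proof}

Theorem~\ref{thm:zomp} also follows from Lemma~\ref{lem:o2n}. Few members of a pool are ever marked, which keeps the second moment small. The bias from ignoring unmarked members is controlled by the probability that the current probe marks a new one, so its sum over the run is controlled by the final number of marks. Appendix~\ref{app:expect} gives the proof, and Appendix~\ref{app:hp} proves Theorem~\ref{thm:hp}.

\subsection{Nonconvex Smooth and Convex Guarantees}

Suppose in addition that $\nabla f$ is $H$-Lipschitz. Then $\norm{\nabla f(x)}\le\norm{\nabla f(x)}_\delta+H\delta$, so the choice $\delta=\epsilon/H$ gives $\E\norm{\nabla f(x_{\rm out})}\le2\epsilon$. ZOAR needs $\cO(d\epsilon^{-4}+(1+d/m)\epsilon^{-\frac{3p-2}{p-1}})$ queries for this, compared with $\cO(d^{\frac p{2(p-1)}}\epsilon^{-\frac{3p-2}{p-1}})$ in \cite{LL26}. ZOMP needs $\tilde\cO(d\epsilon^{-4}+d\epsilon^{-\frac p{p-1}})$, which is $\tilde\cO(d\epsilon^{-4})$ for all $p\ge4/3$.

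Suppose instead that $f$ is convex and has a minimizer in $\Ball(x_0,R)$, and let $\epsilon\le LR$. Run $N$ steps of projected gradient descent on this ball, with Algorithm~\ref{alg:zoar} and step size $R/(G\sqrt N)$, where $G^2$ is the right side of (\ref{second}). By (\ref{bias}) and the regret bound (\ref{ogd}) below, the average iterate has expected suboptimality at most $RG/\sqrt N+4RL^p\tau^{1-p}+2rL$. With $r=\epsilon/(4L)$ and $\tau=L(16LR/\epsilon)^{1/(p-1)}$, this is at most $\epsilon$ after
\[
\cO\big(d(LR/\epsilon)^2+(1+d/m)(LR/\epsilon)^q\big)
\]
expected queries. So for $p<2$ the dimension dependence of the convex rate $(\sqrt d/\epsilon)^q$ in \cite{Kor23} can be improved, even with two points per sample.

\section{Lower Bounds}\label{sec:lower}

The following theorem places no restriction on where an algorithm queries or which point it returns.

\begin{theorem}\label{thm:lower}
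For every $p\in(1,2]$ and $A\ge1$ there are $c,C>0$, depending only on $p$ and $A$, with the following property. Suppose
\[
\kappa\ge C,\qquad C\le K\le\kappa^A,\qquad d\ge C\log\kappa.
\]
Let a randomized $m$-point algorithm make at most $N$ queries and return a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $1/2$ on every instance satisfying Assumptions~\ref{asm:lip} and~\ref{asm:gap}. Then
\[
N\ge c\Big(Kd\kappa^2+\Big(1+\frac{Kd}m\Big)\kappa^q\Big).
\]
If the algorithm is single-pass, then also $N\ge cK\kappa^q$.
\end{theorem}

In this range, Theorems~\ref{thm:hp} and~\ref{thm:lower} show that the minimax complexity of single-pass $m$-point algorithms is
\[
\Theta\bigg(\frac\Delta{\delta\epsilon}\bigg[\frac{dL^2}{\epsilon^2}+\Big(1+\frac dm\Big)\Big(\frac L\epsilon\Big)^{\frac p{p-1}}\bigg]\bigg)\qquad(2\le m\le\infty).
\]
For $m\le d$ the same formula holds for all $m$-point algorithms. For $p\ge3/2$ and $\Delta\ge\delta L$, the minimax complexity of unrestricted algorithms is $\tilde\Theta(dL^2\Delta\delta^{-1}\epsilon^{-3})$. For fixed $d$ and $p<2$, the rate of ZOMP lies below the first-order lower bound of \cite{Liu25}. There is no conflict, since that bound concerns a different oracle and is proved in dimension at least of order $K$.

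The proof, in Appendix~\ref{app:lower}, hides a path with independent Gaussian directions. A small linear bump at each corner of the path carries the only accessible information about the next direction. Such bumps, the posterior argument for reused samples, and the coupling with a truncated oracle appear in \cite{Zha26}. Recursion over scales to enlarge the gap appears in \cite{XY26}, and rarely informative samples are a familiar device \cite{Arj23,Zha20b}. We add a geometry of nested cones, which works on all of $\R^d$ in logarithmic dimension, and the arguments that give the three terms in $\kappa^q$. The term $Kd\kappa^2$ is due to \cite{XY26} when $d\gtrsim\min\{K,\kappa^2\}\log\kappa$. Their instances are smooth, while ours are not.

\section{Conclusion}\label{sec:conclusion}

We have shown that the complexity of problem (\ref{obj}) is at most linear in $d$ for every $p\in(1,2]$, which answers the question of Liu and Luo. In the range of Theorem~\ref{thm:lower}, our bounds are tight for single-pass algorithms, and they are tight up to logarithmic factors for unrestricted algorithms when $p\ge3/2$ and $\Delta\ge\delta L$. The results are theoretical, and we report no experiments.

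A gap remains for unrestricted algorithms when $p<3/2$. For $\Delta\ge\delta L$ we prove $\tilde\cO(Kd\kappa^2+\min\{K,d\}\kappa^q)$ and $\Omega(Kd\kappa^2+\kappa^q)$, and we do not know whether the factor $\min\{K,d\}$ is necessary. We have also made no attempt to optimize the logarithmic factors in Theorem~\ref{thm:zomp}.

\newpage
\appendix

Appendix~\ref{app:support} lists the standard inequalities we use and proves Lemma~\ref{lem:sphere}. Appendix~\ref{app:upper} completes the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Supporting Lemmas}\label{app:support}

Let $d\ge2$, and let $\varphi$ be a $\lambda$-Lipschitz function on the unit sphere with mean zero. The Poincar\'e inequality \cite{BGL14} and L\'evy's inequality \cite[Theorem 5.1.4]{Ver18} state that
\begin{equation}\label{sphere}
\E\varphi^2\le\frac{\E\norm{\nabla_{\mathbb S}\varphi}^2}{d-1},\qquad\Pb(|\varphi|>t)\le2e^{-cdt^2/\lambda^2}.
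\end{equation}

Let $\mathcal G$ be a finite family of functions with $|\varphi(\xi)|\le t$ and $\E\varphi(\xi)^2\le v$, and let $\xi_1,\ldots,\xi_N$ be independent copies of $\xi$. Bernstein's inequality \cite[Theorem 2.10 and Corollary 2.6]{BLM13} gives
\begin{equation}\label{bernstein}
\E\max_{\varphi\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\varphi(\xi_i)-\E\varphi(\xi)\Big|\le C\bigg(\sqrt{\frac{v\log(2|\mathcal G|)}N}+\frac{t\log(2|\mathcal G|)}N\bigg).
\end{equation}

Projected online gradient descent \cite{Zin03} with step size $\eta$ satisfies, for every feasible $u$ and $n_1\le n_2$,
\begin{equation}\label{ogd}
\sum_{n=n_1}^{n_2}\langle g_n,z_n-u\rangle\le\frac{\norm{z_{n_1}-u}^2}{2\eta}+\frac\eta2\sum_{n=n_1}^{n_2}\norm{g_n}^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
For $d=1$ we have $|Y|\le\Lambda$, which gives (a) and (b). For $d\ge2$, the map $w\mapsto Y$ is odd and $\sqrt d\Lambda$-Lipschitz, so (a) follows from (\ref{sphere}). The function $Y-\clip(Y,t)$ is also odd and $\sqrt d\Lambda$-Lipschitz. Its gradient vanishes almost everywhere on its zero set $\{|Y|\le t\}$. The Poincar\'e inequality therefore gives $\E_w(|Y|-t)_+^2\le\frac d{d-1}\Lambda^2\Pb_w(|Y|>t)$, which implies (b).

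For a unit vector $u$ let $V=\sqrt d\langle w,u\rangle$, so that $\E V^2=1$. Part (c) follows from $\E[XV]\le(\E X^2)^{1/2}$. Part (d) is the usual argument for the level-one inequality \cite{OD14}:
\[
\E[XV]\le t\sqrt\Gamma\,\Pb(X\ne0)+t\,\E\big[|V|\mathbf 1\{|V|>\sqrt\Gamma\}\big]\le t\sqrt\Gamma\,\Pb(X\ne0)+t\,\Pb(|V|>\sqrt\Gamma)^{1/2}.
\]
The last probability is bounded by (\ref{sphere}) for $d\ge2$, and it is zero for $d=1$.
\end{proof}

\section{Convergence Analysis of ZOAR and ZOMP}\label{app:upper}

\subsection{In-Expectation Guarantees}\label{app:expect}

\begin{proof}[Proof of Lemma~\ref{lem:o2n}]
The points $y_n$ of one round are within $TD=\delta/2$ of each other, and hence of their average. Since $r\le\delta/2$, Lemma~\ref{lem:smooth} gives $\bar\nabla\in\partial_\delta f(x_{\rm out})$.

We have $f_r\ge\inf f$ and $f_r(x_0)\le f(x_0)+rL$, so $f_r(x_M)-f_r(x_0)\ge-2\Delta$. The variable $s_n$ is independent of $(x_{n-1},z_n)$, so
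\[
\E[f_r(x_n)-f_r(x_{n-1})]=\E\langle\nabla f_r(y_n),z_n\rangle\le\E\langle g_n,z_n\rangle+D\,\E\norm{b_n}.
\]
In round $k$ apply (\ref{ogd}) with the $u\in\Ball(0,D)$ that minimizes $\langle\sum_{n\in I_k}g_n,u\rangle$. Summing over the rounds and using $2KD^2/\eta+\eta MG^2/2=2KDG\sqrt T$, we get
\[
D\sum_{k=1}^K\E\Big\|\sum_{n\in I_k}g_n\Big\|\le2\Delta+DMb+2KDG\sqrt T.
\]
The vectors $g_n-\E[g_n\mid\mathcal F_n]$ are martingale differences. Their orthogonality and the Cauchy--Schwarz inequality give
\[
\sum_{k=1}^K\E\Big\|\sum_{n\in I_k}\big(g_n-\nabla f_r(y_n)\big)\Big\|\le Mb+\sum_{k=1}^K\Big(\sum_{n\in I_k}\E\norm{g_n}^2\Big)^{1/2}\le Mb+KG\sqrt T.
\]
Hence $DM\,\E\norm{\bar\nabla}\le2\Delta+2DMb+3KDG\sqrt T$. Dividing by $DM=K\delta/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zomp}]
Put $\Gamma_0=\log(dK)\ge1$, so that $\Gamma=C_0\Gamma_0$. The constants $c,C$ in this proof do not depend on $C_0$. Since $\Delta\ge\delta L$, we have $r=\delta/2$ and $K\ge8\kappa$. Consequently
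\begin{equation}\label{sizes}
\bar\ell\le C\Gamma_0,\qquad\Gamma^6d(\kappa^3+\kappa^q)\le M\le\Gamma^6e^{C\Gamma_0},\qquad2^{(p-1)\ell}\le16\kappa\quad(\ell<\bar\ell).
\end{equation}
Each call makes at most $2+4\bar\ell$ queries, which gives the stated query bound. It remains to verify the hypotheses of Lemma~\ref{lem:o2n}.

\emph{Number of marks.}
Let $\mathcal E$ be the event that every probe satisfies $|Y|\le\sqrt\Gamma\,L(\xi_{\ell,i'})$. Each probe uses a new direction. By Lemma~\ref{lem:sphere}(a) and (\ref{sizes}), $\Pb(\mathcal E^c)\le2\bar\ell Me^{-c\Gamma}\le4^{-\bar\ell}$ when $C_0$ is large.

Let $\phi_\ell$ be the final value of $|S_\ell|/N_\ell$. On $\mathcal E$, every marked sample has $L(\xi_{\ell,i})>\tau_\ell/\sqrt\Gamma$. The number of pool members with this property is binomial, and its success probability is at most $\Gamma2^{-p\ell}$ by Markov's inequality. Therefore
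\begin{align}
\E\phi_\ell&\le\Gamma2^{-p\ell}+4^{-\bar\ell}\le2\Gamma2^{-p\ell},\label{marks1}\\
(\E\phi_\ell^2)^{1/2}&\le\Gamma2^{-p\ell}+\sqrt{\Gamma2^{-p\ell}/N_\ell}+2^{-\bar\ell}\le\Gamma2^{-p\ell}+2^{-\ell}/\Gamma+2^{-\bar\ell}.\label{marks2}
\end{align}

\emph{Second moment.}
We have $|\psi_\ell|\le\tau_\ell$, and the sets $S_\ell$ only grow. Hence $\norm{g_n}\le\sqrt d\,L(1+\sum_\ell2^\ell\phi_\ell)$. Minkowski's inequality and (\ref{marks2}) give $(\E\norm{g_n}^2)^{1/2}\le C\Gamma\sqrt d\,L\le G$ when $C_0$ is large.

\emph{Decomposition of the bias.}
Every $y_n$ lies in $\Ball(x_0,Kr)$. So the rounded points lie in a deterministic set $\mathcal X$ with $|\mathcal X|\le(2Kr/\gamma+3)^d\le e^{Cd\Gamma_0}$. Let $\mu_\ell(x,\xi)=\E_w[\sqrt d\,\psi_\ell(Y(x,w,\xi))w]$. If $x$ is the rounding of $y_n$ and $S_\ell$ is the marked set before call $n$, then
\[
\E[g_n\mid\mathcal F_n]=\E_{\xi,w}\big[\sqrt d\,\clip(Y(x,w,\xi),L)w\big]+\sum_{\ell<\bar\ell}\frac1{N_\ell}\sum_{i\in S_\ell}\mu_\ell(x,\xi_{\ell,i}).
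\]
The layers satisfy $\clip(y,L)+\sum_\ell\psi_\ell(y)=\clip(y,\tau_{\bar\ell})$. Since $\tau_{\bar\ell}\ge\tau$, clipping at this threshold has bias at most $\epsilon/8$ by (\ref{bias}). Rounding changes $\nabla f_r$ by at most $(dL/r)\gamma\sqrt d=\epsilon/32$. Thus
\begin{equation}\label{decomp}
\norm{b_n}\le\frac\epsilon8+\frac\epsilon{32}+\sum_{\ell<\bar\ell}(E_\ell+U_{n,\ell}),
\end{equation}
where
\[
E_\ell=\max_{x'\in\mathcal X}\Big\|\frac1{N_\ell}\sum_{i=1}^{N_\ell}\mu_\ell(x',\xi_{\ell,i})-\E_\xi\mu_\ell(x',\xi)\Big\|,\qquad
U_{n,\ell}=\Big\|\frac1{N_\ell}\sum_{i\notin S_\ell}\mu_\ell(x,\xi_{\ell,i})\Big\|.
\]

\emph{Sampling error of the pools.}
We have $|\psi_\ell(y)|\le\min\{\tau_\ell,|y|\}$. By Lemma~\ref{lem:sphere}(b) and (c), $\norm{\mu_\ell(x,\xi)}^2\le\min\{\tau_\ell^2,2L(\xi)^2\}$, so $\E_\xi\norm{\mu_\ell(x,\xi)}^2\le2L^22^{(2-p)\ell}$. Take a $1/2$-net of the unit sphere with at most $5^d$ points. The norm of a vector is at most twice its largest inner product with a point $u$ of the net. Applying (\ref{bernstein}) to the functions $\langle u,\mu_\ell(x',\cdot)\rangle$ gives
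\[
\E E_\ell\le C\epsilon\bigg(\sqrt{\frac{\Gamma_0}{\Gamma^3}}+\frac{2^{(p-1)\ell}\,\Gamma_0}{\kappa\Gamma^3}\bigg).
\]
By (\ref{sizes}), $\sum_\ell\E E_\ell\le C\epsilon\,C_0^{-3/2}$.

\emph{Unmarked members.}
Consider the probe $(i',w')$ of layer $\ell$ in call $n$, and put
\[
X=\psi_\ell\big(Y(x,w',\xi_{\ell,i'})\big)\mathbf 1\{i'\notin S_\ell\}.
\]
Then $U_{n,\ell}=\norm{\E[\sqrt d\,Xw'\mid\mathcal F_n]}$, and $X\ne0$ exactly when this probe creates a new mark. Apply Lemma~\ref{lem:sphere}(d) conditionally on $\mathcal F_n$ and sum over $n$. The probabilities of creating a mark add up to $N_\ell\E\phi_\ell$, so
\[
\sum_{n=1}^M\E U_{n,\ell}\le\tau_\ell\big(\sqrt\Gamma\,N_\ell\,\E\phi_\ell+2Me^{-c\Gamma}\big).
\]
By (\ref{sizes}) and the identity $(3-2p)/(p-1)=q-3$, we have $2^{(3-2p)\ell}\le\max\{1,(16\kappa)^{q-3}\}$. Using (\ref{marks1}), we obtain
\begin{align*}
\frac1M\sum_{n,\ell}\E U_{n,\ell}
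&\le\frac{4\Gamma^{9/2}d\kappa^3\epsilon}M\sum_{\ell<\bar\ell}2^{(3-2p)\ell}+2\tau_{\bar\ell}e^{-c\Gamma}\\
&\le\frac{C\epsilon\,\Gamma^{11/2}d(\kappa^3+\kappa^q)}M+\epsilon\,e^{C\Gamma_0-c\Gamma}
\le\frac{C\epsilon}{\sqrt\Gamma}+\epsilon\,e^{C\Gamma_0-c\Gamma}.
\end{align*}

For large $C_0$, (\ref{decomp}) now allows $b=3\epsilon/16$. Also $3G/\sqrt T\le3\epsilon/\Gamma\le\epsilon/8$. Lemma~\ref{lem:o2n} gives $\E\norm{\bar\nabla}\le\epsilon/2+3\epsilon/8+\epsilon/8=\epsilon$.
\end{proof}

\subsection{High-Probability Guarantee}\label{app:hp}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
We use the standard scheme of repetition and validation. It is enough to reach accuracy $4\epsilon$, because replacing $\epsilon$ by $\epsilon/4$ changes only the constants.

Both proofs above show $\E\norm{\bar\nabla}\le\epsilon$. Make $R=\lceil C\log(1/\beta)\rceil$ independent runs, and abandon any run that would exceed $8\mathsf Q$ queries. By Markov's inequality, a run finishes with $\norm{\bar\nabla}\le2\epsilon$ with probability at least $3/8$. So some run does with probability at least $1-\beta/2$.

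Fix a finished run, and let $T$ and $G$ be as in Theorem~\ref{thm:zoar}. Average $T$ independent calls of Algorithm~\ref{alg:zoar}, each at a uniformly random point $y_n$ of the selected round. By Lemma~\ref{lem:zoar}, the expected distance from this average to $\bar\nabla$ is at most $\epsilon/8+G/\sqrt T\le\epsilon/4$. Report the norm of the average, or $+\infty$ if more than $64T$ queries would be needed. The report is within $\epsilon$ of $\norm{\bar\nabla}$ with probability at least $5/8$. By Hoeffding's inequality, the median of $\lceil C\log(R/\beta)\rceil$ independent reports has this accuracy with probability at least $1-\beta/(2R)$.

Return the output of the run with the smallest median, or $x_0$ if no run finished. With probability at least $1-\beta$, the returned point satisfies $\norm{\nabla f(x_{\rm out})}_\delta\le\norm{\bar\nabla}\le4\epsilon$. The number of queries is $\cO(R\mathsf Q+RT\log(R/\beta))$.
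\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

The notation introduced in this section is local to it. Let $n=d-1$ and $x_0=0$, and write points as $(t,y)\in\R\times\R^n$.

\subsection{The Hard Function}

Fix the absolute constants
\[
\alpha=\frac1{500},\quad R=20,\quad W=\frac{2R}\alpha,\quad Q=1+\frac4\alpha,\quad C_1=10^6,\quad C_2=\frac{7RQ}\alpha,\quad\delta_0=\frac R{8C_1},\quad\epsilon_0=\frac\alpha4.
\]
The construction depends on integers $B\ge2$ and $J\ge1$ and on vectors $v=(v_1,\ldots,v_J)$ in $\R^n$. We call $v$ \emph{regular} if $1/16\le\norm{v_j}\le1/4$ for all $j$.

Let $\ell(j)$ be the largest integer $\ell$ such that $B^\ell$ divides $j$. Define a path with corners $o_1,\ldots,o_{J+1}$ by
\[
a_j=(1,v_j),\qquad W_j=W(QB)^{\ell(j)},\qquad o_1=0,\qquad o_{j+1}=o_j+W_ja_j.
\]
Around segment $j$ we place a rounded cone and an enlargement of it:
\[
\cR_j=\bigcup_{1\le s\le W_j}\Ball(o_j+sa_j,\alpha s),\qquad\cR_j^+=\bigcup_{1\le s\le W_j}\Ball(o_j+sa_j,7\alpha s).
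\]
Put $\cR_0=\R^d$. Each $\cR_j$ is closed and convex, and it contains $\Ball(o_{j+1},2R)$.

For $\norm z\le R$ let $\phi(z)=\norm z^2/2$ and $\Psi(z)=z$. For $\norm z>R$ let $\phi(z)=R\norm z-R^2/2$ and $\Psi(z)=(2R/\norm z-1)_+z$. Then $\nabla\phi$ is the projection onto $\Ball(0,R)$. The map $\Psi$ is $1$-Lipschitz and vanishes outside $\Ball(0,2R)$. Set $e_0=0$, $e_j=e_{j-1}+R\norm{o_{j+1}-o_j}+R$ and $\omega(u)=C_1u+C_2B(u-\alpha)_+$. For $0\le j\le J$ define
\[
\phi_j(x)=\phi(x-o_{j+1})-e_j,\qquad h_j(x)=\phi_j(x)+\omega(\dist(x,\cR_j)).
\]
For $\xi=(\xi_1,\ldots,\xi_J)\in(\R^n)^J$, the sample function is
\[
H(x;\xi)=\min_{0\le j\le J}h_j(x)-\sum_{j=1}^J\langle(1,\xi_j),\Psi(x-o_j)\rangle.
\]
Our samples will satisfy $\E\xi_j=v_j$, so the objective is $h=\min_jh_j-\theta$, where $\theta(x)=\sum_j\langle a_j,\Psi(x-o_j)\rangle$. An index is \emph{active} at $x$ if it attains the minimum there.

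\begin{lemma}\label{lem:geom}
Let $v$ be regular. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] $H(\cdot;\xi)$ is $(CB+\max_j\norm{\xi_j})$-Lipschitz, and $h(0)-\inf h\le CJQ^{\log_BJ}$.
\item[(b)] If $j\ge1$ is active at $x$, then $\Ball(x,\alpha)\subset\cR_j^+$.
\item[(c)] If $x\notin\cR_J^+$, then $\norm{\nabla h(x)}_{\delta_0}\ge2\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $h_j$ is $(R+C_1+C_2B)$-Lipschitz. The balls $\Ball(o_j,2R)$ are disjoint, so the sum in $H$ is $\max_j\norm{(1,\xi_j)}$-Lipschitz. In particular $\theta$ is $2$-Lipschitz, and $|\theta|\le2R$. We have $h(0)\le0$ and $h\ge-e_J-2R$. At most $J/B^\ell$ indices have $\ell(j)=\ell$, so
\[
e_J\le3R\sum_jW_j\le3RWJ\sum_{\ell\le\log_BJ}Q^\ell\le6RWJQ^{\log_BJ}.
\]

(b) We compare $h_j$ with an earlier function whose cone contains $x$. Let $u=\norm{x-o_j}$, and let $\ell\ge0$ be the smallest integer with $u\le\alpha W(QB)^\ell/2$. Let $i\ge0$ be the largest multiple of $B^\ell$ that is less than $j$, and put $\Sigma=\sum_{i<k<j}W_k$. Every $k$ in this sum has $\ell(k)<\ell$, and at most $B^{\ell-\ell'}$ of them have $\ell(k)=\ell'$. Hence
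\[
\Sigma\le WB^\ell\sum_{\ell'<\ell}Q^{\ell'}\le\frac\alpha4W(QB)^\ell.
\]
This has two consequences. First, $\Sigma\le QBu$, by the minimality of $\ell$ if $\ell\ge1$ and because $\Sigma=0$ if $\ell=0$. Second, $\norm{x-o_{i+1}}\le u+2\Sigma\le\alpha W(QB)^\ell$. Either $i=0$ or $W_i\ge W(QB)^\ell$, so $x\in\cR_i$. Therefore
\[
h_i(x)=\phi_i(x)\le R(u+2\Sigma)-e_i.
\]
On the other hand, the inequality $\phi(z)\ge R\norm z-R^2/2$ and the definition of $e_j$ give
\[
\phi_j(x)\ge-Ru-R-R^2/2-e_{j-1}.
\]
Since $h_j(x)\le h_i(x)$ and $e_{j-1}-e_i\le3R\Sigma$, we find
\[
\omega(\dist(x,\cR_j))\le2Ru+5R\Sigma+R+R^2/2\le7RQB(1+u).
\]
By the choice of $C_2$, this gives $\dist(x,\cR_j)\le\alpha(2+u)$. So there is an $s\in[1,W_j]$ with $\norm{x-o_j-sa_j}\le\alpha(3s+u)$. It follows that $u\le2s+\alpha(3s+u)$, so $u\le3s$ and $\norm{x-o_j-sa_j}\le6\alpha s$. This proves (b).

(c) Let $U$ be the open ball of radius $2\delta_0$ around $x$. The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set \cite[Theorem 2.5.1]{Cla90}. It therefore suffices to find a point $z\ne x$ such that the unit vector $\mathbf e=(x-z)/\norm{x-z}$ satisfies
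\begin{equation}\label{goal}
\langle\nabla h_i(x')-\nabla\theta(x'),\mathbf e\rangle\ge\alpha/2\quad\text{for almost every }x'\in U\text{ and every }i\text{ active at }x'.
\end{equation}
We use three observations.

\begin{enumerate}
\item[(O1)] If $i$ is active at $x'$ and $k>i$, then $\dist(x',\cR_k)\ge8\delta_0$. Indeed, $\phi$ is $R$-Lipschitz, so $\phi_k\le\phi_i-R$ everywhere. Hence $\omega(\dist(x',\cR_k))\ge R=\omega(8\delta_0)$.

\item[(O2)] Suppose $\Ball(z,\varrho)\subset\cR_k$ with $\varrho\ge\alpha$, and let $x'\in U\setminus\cR_k$. By convexity, the unit vector $\nu=\nabla\dist(x',\cR_k)$ satisfies $\langle\nu,x'-z\rangle\ge\varrho$, so $\langle\nu,x-z\rangle\ge\varrho/2$. Thus $\langle\nabla(h_k-\phi_k),\mathbf e\rangle\ge C_1\varrho/(2\norm{x-z})$ almost everywhere on $U\setminus\cR_k$. On $\cR_k$ the gradient of $h_k-\phi_k$ vanishes almost everywhere.

\item[(O3)] Suppose $1\le k\le J$, $U\subset\Ball(o_k,R)$ and $x\notin\cR_k$, and take $z=o_k+a_k$. Then $\norm{x-z}>\alpha$ and $U\subset\cR_{k-1}$. On $U$ we have $\nabla h_{k-1}(x')-\nabla\theta(x')=x'-z$, so (\ref{goal}) holds for $i=k-1$.
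\end{enumerate}

Let $\mathcal A$ be the set of indices that are active somewhere in $U$, and let $j=\max\mathcal A$. If $j\ge1$, then $U\subset\cR_j^+$ by (b). In particular $j<J$.

\emph{Case 1: $\mathcal A=\{j\}$.}
By (O1), $x\notin\cR_{j+1}$. If $U\subset\Ball(o_{j+1},R)$, apply (O3) with $k=j+1$. Otherwise $\norm{x-o_{j+1}}\ge R-1$, and we take $z=o_{j+1}$. Then $\langle\nabla\phi_j,\mathbf e\rangle\ge R-2$ on $U$, and the contribution of $h_j-\phi_j$ is nonnegative by (O2). The left side of (\ref{goal}) is at least $R-4$.

In the other cases $\mathcal A$ contains an index below $j$, so $U\cap\cR_j=\emptyset$ by (O1).

\emph{Case 2: $|\mathcal A|\ge2$ and $U\subset\Ball(o_j,R)$.}
Here $U\subset\cR_{j-1}$, so $\mathcal A=\{j-1,j\}$ by (O1). Take $z=o_j+a_j$. The index $j-1$ is covered by (O3). For the index $j$, use (O2) with $\varrho=\alpha$ and $\norm{x-z}\le R+2$. The left side of (\ref{goal}) is at least $C_1\alpha/(2R+4)-R-2>1$.

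\emph{Case 3: $|\mathcal A|\ge2$ and $U\not\subset\Ball(o_j,R)$.}
Every $x'\in U$ has $\norm{x'-o_j}\ge R-1$. Write $x=o_j+sa_j+\zeta$ with $1\le s\le W_j$ and $\norm\zeta\le7\alpha s$. Then $s\ge2$. Take $z=o_j+(s/2)a_j$, so that $\norm{x-z}\le s$. For the index $j$, (O2) with $\varrho=\alpha s/2$ bounds the left side of (\ref{goal}) below by $C_1\alpha/4-R-2>1$.

Now let $i<j$. The convex cone $\mathcal C=\{(t,y):\norm y\le t/2\}$ contains all $a_k$, the vector $x-z$, and the set $\cR_j^+-o_j$. The cosine of the angle between two nonzero vectors of $\mathcal C$ is at least $3/5$. For $x'\in U$, it follows that
\[
x'-o_{i+1}=(x'-o_j)+\sum_{i<k<j}W_ka_k
\]
lies in $\mathcal C$ and has norm at least $R-1$. If $i\ge1$ and $s'\le W_i$, it follows in the same way that $\norm{x'-o_i-s'a_i}\ge\norm{x'-o_{i+1}}$, so $\dist(x',\cR_i)=(\norm{x'-o_{i+1}}-\alpha W_i)_+$. Thus on $U$ the function $h_i$ depends only on $\norm{x'-o_{i+1}}$ and increases with slope at least $R-1$. The left side of (\ref{goal}) is at least $\frac35(R-1)-2>1$.
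\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.}
Put $\sigma=c_1\kappa$, $B=\lfloor\sigma\rfloor$, $\rho=\sigma^{-q}$ and $J=\lfloor c_2K\rfloor$, with small constants $c_1,c_2$. Draw $v_1,\ldots,v_J$ independently from $\mathcal N(0,\lambda I_n)$, where $\lambda=1/(64n)$. By concentration of the Gaussian norm, $v$ is regular with probability at least $1-2Je^{-cn}$. Given $v$, we use one of two sample distributions.
\begin{enumerate}
\item[(G)] $\xi_j=v_j+\sigma Z_j$, where the $Z_j$ are independent $\mathcal N(0,\lambda I_n)$ vectors.
\item[(H)] $\xi_j=2\chi\chi_jv_j/\rho$, where $\chi\sim\mathrm{Bernoulli}(\rho)$ and $\chi_1,\ldots,\chi_J\sim\mathrm{Bernoulli}(1/2)$ are independent.
\end{enumerate}
In both models $\E\xi_j=v_j$. For regular $v$, we also have $(\E\max_j\norm{\xi_j}^p)^{1/p}\le C\sigma$ with an absolute constant. In (G) this holds because $n\ge\log J$, and in (H) because $\rho^{1-p}=\sigma^p$. Define
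\[
F(x;\xi)=\frac{\epsilon\delta}{\epsilon_0\delta_0}\,H\Big(\frac{\delta_0x}\delta;\xi\Big).
\]
By Lemma~\ref{lem:geom}(a), a small absolute $c_1$ ensures Assumption~\ref{asm:lip} for every regular $v$. For large $\kappa$ we have $B\ge\sqrt\kappa$, so $\log_BJ\le2A$. A small $c_2$ depending on $A$ then ensures Assumption~\ref{asm:gap}.

From now on we work with $H$. By Lemma~\ref{lem:geom}(c), for every regular $v$ the rescaled output lies in $\cR_J^+$ with probability at least $1/2$. We treat the output as query number $N+1$, made to a new sample, and we number the samples in order of first use. We may assume that the algorithm obeys its restrictions on every sequence of answers. We may also assume $N\le Kd\kappa^q$, since otherwise there is nothing to prove.

\paragraph{A truncated oracle.}
Say that $x$ \emph{detects} $j$ if $\langle y,v_j\rangle>\norm y/32$, where $y$ is the $\R^n$-component of $x-o_j$. For regular $v$, every point of $\cR_j^+$ detects $j$. Indeed, $\norm{y/s-v_j}\le7\alpha$ implies $y\ne0$ and $\langle y/\norm y,v_j\rangle\ge1/16-14\alpha>1/32$.

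Let $H^k$ be defined like $H$, but with the minimum restricted to $j\le k$ and the sum restricted to $j\le k+1$. It depends only on $v_1,\ldots,v_k$ and $\xi_1,\ldots,\xi_{k+1}$. Lemma~\ref{lem:geom}(b) and the inclusion $\Ball(o_{j+1},2R)\subset\cR_j$ show that
\begin{equation}\label{agree}
H(x;\xi)=H^k(x;\xi)\quad\text{if $v$ is regular and $x$ detects no index above $k$.}
\end{equation}

The \emph{truncated experiment} keeps a counter $k$, initially $0$. On a query $(x,i)$, it first raises $k$ by one if $k<J$ and $x$ detects $k+1$. It then answers $H^k(x;\xi^i)$. \emph{Stage $j$} consists of the queries answered with $k=j-1$. For $j\le J$, a query of stage $j$ is called \emph{informative} always in model (G), and when its sample has $\chi=\chi_j=1$ in model (H).

\paragraph{The cost of one stage.}
Fix $j\le J$. Consider the variant of the truncated experiment in which the counter is never raised above $j-1$. The two experiments agree up to and including the choice of the first query that detects $j$.

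Condition on the algorithm's randomness, on all Bernoulli variables, and on all $v_k$ and $Z_k^i$ with $k\ne j$. In the variant, an informative query of stage $j$ reveals one adaptively chosen linear functional of $v_j+\bar\sigma Z_j^i$, where $\bar\sigma=\sigma$ in (G) and $\bar\sigma=0$ in (H). The other queries reveal nothing.

Orthogonalize the functionals within each sample. A functional is then either redundant or equivalent to $\langle a,v_j\rangle+\bar\sigma\zeta$, where $a$ is a unit vector determined by the past, and $\zeta\sim\mathcal N(0,\lambda)$ is independent of $v_j$ and the past. So after $s$ informative queries of stage $j$, the posterior of $v_j$ is a Gaussian $\mathcal N(\mu_s,\Sigma_s)$ with $\Sigma_s\preceq\lambda I$. The means form a martingale with $\mu_0=0$, which we hold constant after the last such query. Gaussian conditioning gives
\[
\E\big[\norm{\mu_{s+1}-\mu_s}^2\mid\text{past}\big]=\frac{\norm{\Sigma_sa}^2}{a^\top\Sigma_sa+\lambda\bar\sigma^2}\le\frac{\lambda\,a^\top\Sigma_sa}{a^\top\Sigma_sa+\lambda\bar\sigma^2}\le\frac\lambda{1+\bar\sigma^2}.
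\]
The increment is zero if the functional is redundant or the denominator vanishes.

Let $S=n(1+\bar\sigma^2)/1280$, and define two events in the variant.
\begin{itemize}
\item $\mathcal B_j$: some query has $\langle y,v_j-\mu\rangle>\norm y/64$, where $y$ is as in the definition of detection and $\mu$ is the posterior mean when the query is chosen. The Gaussian tail bound gives $\Pb(\mathcal B_j)\le(N+1)e^{-n/128}$.
\item $\mathcal D_j$: $\max_{s\le S}\norm{\mu_s}>1/64$. Doob's inequality gives $\Pb(\mathcal D_j)\le64^2S\lambda/(1+\bar\sigma^2)=1/20$.
\end{itemize}
Outside $\mathcal B_j$, a query can detect $j$ only if $\norm\mu>1/64$. So outside $\mathcal B_j$, the first detection of $j$ in the truncated experiment is preceded by at least one informative query of stage $j$. Outside $\mathcal B_j\cup\mathcal D_j$, it is preceded by more than $S$ of them.

\paragraph{All stages together.}
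Let $\mathcal E$ be the event that $v$ is regular and no $\mathcal B_j$ occurs. Since $J\le K\le\kappa^A$, $N\le Kd\kappa^q$ and $d\ge C\log\kappa$, we have $\Pb(\mathcal E^c)\le1/100$.

On $\mathcal E$, the first detection of any $j$ happens when the counter equals $j-1$, and it raises the counter to $j$. Hence no query detects an index above the updated counter. By (\ref{agree}) and induction on the queries, the truncated experiment coincides with the true one on $\mathcal E$. If the algorithm also succeeds, then $J$ is detected, and so is every smaller index.

By Markov's inequality, more than $J/2$ of the events $\mathcal D_j$ occur with probability at most $1/10$. It follows that with probability at least $1/3$, the truncated experiment satisfies
\begin{equation}\label{event}
\text{each stage $1,\ldots,J$ has an informative query, and there are at least $JS/2$ such queries in all.}
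\end{equation}

\paragraph{Counting the queries.}
In model (G), (\ref{event}) gives $N+1\ge JS/2\ge cKd\kappa^2$.

In model (H), let $X=\sum_{i\le N+1}\chi^i$, so that $\E X=(N+1)\rho$. On the event (\ref{event}) we have $X\ge1$, and $X\ge JS/(2m)$ because each sample is queried at most $m$ times. Therefore
\[
N+1\ge\frac1{3\rho}\max\Big\{1,\frac{JS}{2m}\Big\}\ge c\Big(1+\frac{Kd}m\Big)\kappa^q.
\]

Finally, let the algorithm be single-pass, still in model (H). Let $k_i$ be the counter just before the first query to sample $i$, with $k_i=J$ if that sample is never used. This value is determined by $v$, the algorithm's randomness and the earlier samples. So it is independent of the Bernoulli variables of sample $i$. Let $r_i$ be the length of the initial run of ones in $\chi^i_{k_i+2},\ldots,\chi^i_J$. Then $\E[\chi^i(r_i+2)]\le3\rho$.

The queries to sample $i$ lie in stages $k_i+1,\ldots,j'$, where $j'$ is the stage of the last one. The stages $k_i+2,\ldots,j'-1$ contain no query to another sample. On the event (\ref{event}), each of these stages $j$ must therefore have $\chi^i_j=1$. So sample $i$ is informative in at most $\chi^i(r_i+2)$ stages, and $J\le\sum_{i\le N+1}\chi^i(r_i+2)$. Taking expectations gives $J/3\le3(N+1)\rho$, and hence $N+1\ge cK\kappa^q$.

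The algorithm must succeed in both models, so all the applicable bounds hold at once. Each exceeds $2$ for large $\kappa$, so $N+1$ can be replaced by $N$ after adjusting $c$. \qed

\end{document}
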